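# The Exact Worst-Case Gap Between Self-Supervised and Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Luthra, Yang and Galanti showed that the decoupled contrastive loss (DCL) stays close to its negatives-only supervised version (NSCL) for every encoder. With $C$ balanced classes and inverse temperature $\beta$, their argument bounds the difference by $\log\big(1+\frac{e^{2\beta}}{C-1}\big)$. We determine the exact worst case. With $n\ge2$ samples per class, it equals

$$\log\Big(1+\frac{n-1}{n}\cdot\frac{e^{\beta C/(C-1)}}{C-1}\Big)$$

for every $C\ge 2$, every $\beta>0$ and every number of augmentations. The maximizers are precisely the neural collapse configurations. The upper bound extends to imbalanced labelings and requires no assumption on the encoder or the data. In particular, the gap vanishes uniformly if and only if $C\gg e^{\beta}$, whereas the earlier bound needs $C\gg e^{2\beta}$.

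We also find the exact worst-case discrepancy between the gradients of the two losses with respect to the similarities. Finally, for every fixed embedding dimension, we determine the leading constant of the gap as $C\to\infty$. This constant is only polynomial in $\beta$.

## 1 Introduction

Contrastive learning trains an encoder to recognize two views of one input among views of other inputs [4, 5, 6]. Since no labels are available, some of these other inputs belong to the anchor's own class. Deleting them from the DCL objective [6] produces a supervised objective, NSCL.

The main theorem of Luthra, Yang and Galanti [1, Thm. 1] says that this deletion changes little. If there are $N$ samples and the largest class has $n$ of them, then

$$0\le \mathcal L^{\rm DCL}(f)-\mathcal L^{\rm NSCL}(f)\le\log\Big(1+\frac{n\,e^{2\beta}}{N-n}\Big).\tag{1}$$

They state the case $\beta=1$, and their proof gives (1) for any $\beta>0$. The factor $e^{2\beta}$ is costly at temperatures used in practice. For 1000 balanced classes at temperature $0.2$, the bound is $3.14$, which allows the denominators of the two losses to differ by a factor of 23. It is therefore natural to ask:

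> ***How far apart can the self-supervised and supervised losses really be, and which representations separate them the most?***

**Contributions.**

- **The exact gap.** Thm. 1 replaces $n\,e^{2\beta}$ in (1) by $(n-1)\,e^{\beta N/(N-n)}$. For balanced data, the new bound is attained at every temperature, class size and number of classes. In the example above it is $0.14$.
- **The maximizers.** Equality holds only when the classes are balanced and collapse to the vertices of a simplex equiangular tight frame (ETF).
- **Sharp threshold and gradient bound.** Cor. 1 identifies how many classes are needed for the gap to vanish. Cor. 2 gives the largest possible difference between the similarity gradients.
- **The role of dimension.** The simplex needs $d\ge C-1$ dimensions. Thm. 2 gives a bound for every $d$ that is asymptotically exact as $C\to\infty$.

## 2 Related Work

**Comparing self-supervised and supervised losses.** The effect of same-class negatives was studied by Arora et al. [7] and Chuang et al. [8]. Bao et al. [9] bound a different gap, between a contrastive loss and a downstream classification loss. The closest work is [1], from which we take the setting and identity (3) below. Its bound is obtained one anchor at a time, using only that similarities lie in $[-1,1]$.

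Luthra, Mishra and Galanti [2] extend the comparison to training trajectories, and their estimates keep the factor $e^{2\beta}$. Luthra, Salunkhe and Galanti [3] sharpen the few-shot bound of [1], which is a separate result. To our knowledge, (1) is the best previous bound on the DCL–NSCL gap that holds for all encoders.

**Neural collapse.** Collapse to a simplex ETF [10] minimizes many supervised objectives [11, 12], including NSCL [1, Thm. 2]. Those proofs use Jensen's inequality to bound a convex expression from below. Our problem requires an upper bound on an average of convex functions of the log-denominators, so the step that averages over anchors points the wrong way. We replace it with a change of measure, based on the classical Gibbs variational principle and Pinsker's inequality.

**Kernel energies.** Wang and Isola [13] relate contrastive losses to the Gaussian energy on the sphere, which the uniform distribution minimizes. Thm. 2 uses this fact together with a version of the inequality "spread is at most magnitude" [14, Thm. 2], which Willerton derives from results of Leinster. We include a short proof of the version we need.

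## 3 Theoretical Analysis

We first give the dimension-free bound, then its consequence for gradients, and then the refinement for a fixed dimension. Proofs appear in the appendices.

**Setup.** Let $S=\{(x_i,y_i)\}_{i=1}^N$ have $C\ge2$ nonempty classes, and let $n$ be the size of the largest one. We assume $n\geq2$, since otherwise the two losses coincide. Each $x_i$ has $K\ge1$ augmented views. An encoder $f$ maps these to nonzero vectors in $\mathbb R^d$, whose normalizations we denote by $u_i^1,\dots,u_i^K$. For an inverse temperature $\beta>0$,

$$\mathcal L^{\rm DCL}(f)=-\frac1{K^2N}\sum_{i=1}^N\sum_{l_1,l_2=1}^K\log\frac{\exp(\beta\langle u_i^{l_1},u_i^{l_2}\rangle)}{\sum_{j\ne i}\sum_{l_3=1}^K\exp(\beta\langle u_i^{l_1},u_j^{l_3}\rangle)}.$$

Restricting the sum over $j$ to $y_j\neq y_i$ gives $\mathcal L^{\rm NSCL}(f)$. We write

$$\Delta(f)=\mathcal L^{\rm DCL}(f)-\mathcal L^{\rm NSCL}(f).$$

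For a balanced dataset ($N=Cn$), let $\Gamma_d$ be the maximum of $\Delta$ over all choices of unit vectors $u_i^l\in\mathbb R^d$. When the augmented inputs are distinct, this is the maximum over all encoders.

### 3.1 The Exact Gap Between DCL and NSCL

For a single anchor, the factor $e^{2\beta}$ cannot be improved: place the anchor's class at one pole and all other classes at the opposite pole. When there are many classes, however, few anchors can be in this position at once. The following theorem quantifies this exactly.

**Theorem 1.** *For every dataset, every $\beta>0$, $K\ge1$, $d\ge1$ and every encoder $f$,*

$$0\le\Delta(f)\le\log(1+a),\qquad\text{where}\quad a=\frac{n-1}{N-n}\exp\Big(\frac{\beta N}{N-n}\Big).\tag{2}$$

*The upper bound is an equality if and only if the following three conditions hold:*

1. ***Balance:** every class has $n$ samples.*
2. ***Collapse:** there are unit vectors $\mu_1,\dots,\mu_C$ with $u_i^l=\mu_{y_i}$ for all $i,l$.*
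3. ***Simplex ETF:** $\langle\mu_c,\mu_{c'}\rangle=-\frac1{C-1}$ for all $c\ne c'$.*

*In particular, for balanced data and $d\ge C-1$,*

$$\Gamma_d=\log\Big(1+\frac{n-1}{n}\cdot\frac{e^{\beta C/(C-1)}}{C-1}\Big).$$

Like (1), the bound depends on the labels only through $n$. Since $a$ increases with $n$, it holds simultaneously for all labelings whose classes have at most $n$ samples. Conditions 2 and 3 describe the minimizers of NSCL found in [1, Thm. 2]. Thus the two losses are farthest apart exactly at the supervised optimum.

The bound is strictly smaller than (1) whenever $n\le N/2$. The remaining case, in which one class holds a majority of the data, has an elementary exact answer (Appendix A.4). If the denominator also includes views of the anchor's own sample, as in InfoNCE, then (2) holds with $n$ in place of $n-1$ (Appendix A.4).

**Corollary 1.** *Consider balanced datasets with $C\to\infty$ and $d\ge C-1$, where $n\ge2$, $K$ and $\beta$ may depend on $C$. Then $\Gamma_d\to0$ if and only if $e^\beta/C\to0$.*

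**Proof idea.** The gap is the average over anchors of $\log(1+P/Z)$, where $P$ and $Z$ are the same-class and different-class parts of the denominator. One cannot simply move the average inside the logarithm. In the two-pole example with $C\ge3$ and large $\beta$, the average of $P/Z$ far exceeds $a$.

We instead give more weight to anchors whose $Z$ is small. We then bound each $Z$ from below by tilting its negatives partway toward the same weights. The entropy cost of the tilt cancels against a term in the gap. What remains is proportional to the variance of the weights, and a one-variable concavity argument absorbs it.

### 3.2 The Gap Between Gradients

For an anchor $v=(i,l)$, let $\phi_v$ be the fraction of its DCL denominator contributed by same-class samples. We also regard each loss as a function of the matrix $\Sigma$ of pairwise similarities, with one free entry for each ordered pair (anchor, view). We write $\|\cdot\|_1$ for the entrywise norm.

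**Corollary 2.** *In the setting of Thm. 1,*

$$\frac1{2\beta}\big\|\nabla_\Sigma\mathcal L^{\rm DCL}-\nabla_\Sigma\mathcal L^{\rm NSCL}\big\|_1=\frac1{NK}\sum_v\phi_v\le\frac a{1+a},$$

*with equality if and only if conditions 1–3 hold.*

The corresponding reweighting error in [2] is bounded for each anchor of a mini-batch, at order $e^{2\beta}/C$ for large batches. For the global losses, Cor. 2 shows that the worst-case average over anchors has order $\min\{1,e^\beta/C\}$.

### 3.3 The Gap in a Fixed Dimension

Projection heads often have fewer dimensions than the dataset has classes. To treat this case, let $U,U'$ be independent and uniform on the unit sphere of $\mathbb R^d$, and define

$$R_d(\beta)=\Big(\mathbb E\,e^{-\beta(1-\langle U,U'\rangle)}\Big)^{-1}.$$

**Theorem 2.** *Let $G=\log\big(1+\frac{(n-1)e^{2\beta}}{N-n}\big)$. For every dataset and every encoder into $\mathbb R^d$,*

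$$\Delta(f)\le R_d(\beta)\,\frac{n-1+nG}{N}.$$

*For balanced data, $\Gamma_d\ge\log\big(1+\frac{n-1}{N-n}R_d(\beta)\big)$. Consequently, for fixed $d$ and $\beta$, and uniformly in $n\geq 2$ and $K$,*

$$\Gamma_d=(1+o(1))\,\frac{n-1}{n}\cdot\frac{R_d(\beta)}{C}\qquad(C\to\infty).$$

*Moreover, $e^{\beta-\beta^2/(2d)}\le R_d(\beta)\le e^\beta$, and $R_d(\beta)=\Theta(\beta^{(d-1)/2})$ as $\beta\to\infty$ with $d$ fixed.*

When $d\gg\beta^2$ and $C\gg\beta$, the lower bound shows that $a$ is optimal up to a factor $1+o(1)$, even if $d$ is far smaller than $C$. When $d$ is fixed, the exponential dependence on $\beta$ disappears. Indeed, $G\le2\beta+1$ for balanced data, so $\Delta(f)=O_d\big((1+\beta)^{(d+1)/2}/C\big)$.

## 4 Numerical Comparison

The table evaluates the closed-form bounds for balanced data in the limit of large $n$. No training is involved. The last column is attained when $d\geq C-1$.

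| Classes $C$ | Temperature $1/\beta$ | Previous bound (1) | Thm. 1 |
|---|---|---|---|
| 10 | 1 | 0.599 | 0.291 |
| 100 | 1 | 0.072 | 0.027 |
| 100 | 0.5 | 0.439 | 0.073 |
| 1000 | 0.2 | 3.14 | 0.139 |
| 1000 | 0.1 | 13.09 | 3.15 |

In the last row, even the exact worst case is large. Any proof that the two losses are close in that regime must restrict the encoder or its dimension.

## 5 Discussion, Limitations, and Future Work

Thm. 1 settles the dimension-free comparison of DCL and NSCL for balanced data, and Thm. 2 settles its leading term in every fixed dimension.

Several questions remain. For imbalanced data, our bounds use only the largest class size, and we do not determine the maximum for a general list of class sizes. We also do not determine $\Gamma_d$ exactly for finite $C>d+1$. Our results apply to any fixed batch with at least two classes, viewed as a dataset, but need not be sharp in expectation over small random batches. Finally, they compare losses and gradients at a common representation, and do not show that two training runs end at similar representations.

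## A Proof of Thm. 1

**Notation.** We index views by $v,w\in[N]\times[K]$ and write $\mathbb E$ for the uniform average over views. Let $A_v$ be the set of views in the class of $v$. Put

$$p_v=\frac{|A_v|}{NK},\qquad p=\frac nN,\qquad b=\frac\beta{1-p},\qquad D_{vw}=1-\langle u_v,u_w\rangle\in[0,2].$$

Thus $p_v\le p<1$. Define

$$Z_v=\mathbb E_w\big[\mathbf 1\{w\notin A_v\}\,e^{-\beta D_{vw}}\big].$$

Define $P_v$ in the same way, but keeping those $w\in A_v$ that come from a different sample than $v$. The numerators of the two losses cancel, so, as in [1],

$$\Delta(f)=\mathbb E_v\log\Big(1+\frac{P_v}{Z_v}\Big),\qquad 0\le P_v\le\frac{n-1}N.\tag{3}$$

In particular, $\Delta(f)\geq0$. The upper bound takes three steps: a weighted estimate for $Z_v$, two scalar inequalities, and their combination.

### A.1 A Weighted Bound on the Denominators

**Lemma 1.** *Let $X_v>0$ satisfy $\mathbb EX=1$. Set $H=\mathbb E[X\log X]$ and $V=\mathbb E(X-1)^2$. Then*

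$$\mathbb E\Big[X\log\frac{1-p}{Z}\Big]\le b+H+\Lambda V,\qquad\text{where}\quad\Lambda=\max\{b-2,0\}\cdot\min\{\tfrac14,\,3p\}.$$

*Proof.* Let $\bar X_v$ be the average of $X$ over $A_v$. Put $\xi=X-1$, $\bar\xi=\bar X-1$, and

$$m=\mathbb E[u],\qquad\delta=\mathbb E[\xi u],\qquad\bar\delta=\mathbb E[\bar\xi u],\qquad\ell=\mathbb E|\xi|.$$

Averaging within classes preserves the mean and does not increase the $L^1$ or $L^2$ norm. Hence

$$\mathbb E\bar\xi=0,\qquad\|\delta\|\le\ell,\qquad\|\bar\delta\|\le\ell,\qquad\mathbb E|\xi\bar\xi|\le V.\tag{4}$$

Also, $\ell^2\le V$ by Cauchy–Schwarz, and $\ell^2\le2H$ by Pinsker's inequality.

**Changing the measure.** Fix $\varepsilon\in[0,1]$ and an anchor $v$. Let $\operatorname{Avg}$ denote the uniform average over $w\notin A_v$. For such $w$, set

$$q_w=(1-\varepsilon)+\varepsilon(1-p_v)X_w+\varepsilon p_v\bar X_v>0.$$

Since $(1-p_v)\operatorname{Avg}X+p_v\bar X_v=1$, we have $\operatorname{Avg}q=1$. Applying Jensen's inequality to $Z_v/(1-p_v)=\operatorname{Avg}[q_w\cdot e^{-\beta D_{vw}}/q_w]$ gives

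$$\log\frac{1-p}{Z_v}\le\log\frac{1-p_v}{Z_v}\le\operatorname{Avg}[q\log q]+\beta\operatorname{Avg}[q_wD_{vw}].\tag{5}$$

The number $q_w$ is a convex combination of $1$, $X_w$ and $\bar X_v$. The function $h(x)=x\log x$ is convex and $h(1)=0$. Therefore

$$\operatorname{Avg}h(q)\le\varepsilon\big[(1-p_v)\operatorname{Avg}h(X)+p_v\,h(\bar X_v)\big]\le\varepsilon H.$$

For the last term of (5), we use $p_v\le p$ and add back the nonnegative terms with $w\in A_v$:

$$\begin{aligned}\operatorname{Avg}[q_wD_{vw}]&=\mathbb E_w\Big[\mathbf 1\{w\notin A_v\}\Big(\frac{1-\varepsilon+\varepsilon p_v\bar X_v}{1-p_v}+\varepsilon X_w\Big)D_{vw}\Big]\\&\le\frac{1-\varepsilon+\varepsilon p\bar X_v}{1-p}\big(1-\langle u_v,m\rangle\big)+\varepsilon\big(1-\langle u_v,m+\delta\rangle\big).\end{aligned}$$

Let $\alpha=\varepsilon(1-p)$, so that $1-\varepsilon+\varepsilon p\bar X_v=1-\alpha+\varepsilon p\bar\xi_v$. Since $\beta=b(1-p)$, inequality (5) yields

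$$\log\frac{1-p}{Z_v}\le\varepsilon H+b\Big[1-\langle u_v,m+\alpha\delta\rangle+\varepsilon p\,\bar\xi_v\big(1-\langle u_v,m\rangle\big)\Big].$$

**Averaging over anchors.** Multiply by $X_v=1+\xi_v$ and average over $v$. Using $\mathbb E[Xu]=m+\delta$, the relations (4), and $|1-\langle u_v,m\rangle|\le2$, we get

$$\mathbb E\Big[X\log\frac{1-p}Z\Big]\le\varepsilon H+b\,(1+Q+2\varepsilon pV),$$

where

$$\begin{aligned}Q&=-\langle m+\delta,m+\alpha\delta\rangle-\varepsilon p\langle\bar\delta,m\rangle\\&=-\|m\|^2-\big\langle m,(1+\alpha)\delta+\varepsilon p\bar\delta\big\rangle-\alpha\|\delta\|^2.\end{aligned}$$

Complete the square in $m$, then use (4) and $\alpha+\varepsilon p=\varepsilon$:

$$\begin{aligned}Q&\le\tfrac14\|(1+\alpha)\delta+\varepsilon p\bar\delta\|^2-\alpha\|\delta\|^2\\&=\tfrac14\Big[(1-\alpha)^2\|\delta\|^2+2(1+\alpha)\varepsilon p\langle\delta,\bar\delta\rangle+\varepsilon^2p^2\|\bar\delta\|^2\Big]\\&\le\tfrac14\big[(1+\alpha+\varepsilon p)^2-4\alpha\big]\ell^2\\&=\Big[\tfrac14(1-\varepsilon)^2+\varepsilon p\Big]\ell^2.\end{aligned}$$

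Since $\ell^2\le V$, we conclude that for every $\varepsilon\in[0,1]$,

$$\mathbb E\Big[X\log\frac{1-p}Z\Big]\le b+\varepsilon H+\frac b4(1-\varepsilon)^2\ell^2+3b\varepsilon pV.\tag{6}$$

**Choosing $\varepsilon$.** If $b\le2$, take $\varepsilon=0$. The right side of (6) is then at most $b+\ell^2/2\le b+H$.

If $b>2$, we compare two choices.

- For $\varepsilon=0$, the right side is $b+\frac12\ell^2+\frac{b-2}4\ell^2\le b+H+\frac{b-2}4V$.
- For $\varepsilon=1-2/b$, we have $\frac b4(1-\varepsilon)^2\ell^2=\frac12(1-\varepsilon)\ell^2\le(1-\varepsilon)H$. The right side is then at most $b+H+3(b-2)pV$.

The better of the two gives the claim. ∎

### A.2 Two Scalar Inequalities

For $a>0$ and $s\in(0,1)$, define

$$L=\log(1+a),\qquad\Lambda_0=\frac{(1+a)L}{a}-1,\qquad\omega(s)=-\frac{(1-s)\log(1-s)}s.$$

**Lemma 2.** *The functions $e^\omega$ and $\omega$ are concave on $(0,1)$. For all $t>0$ and $s\in(0,1)$,*

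$$t\Big(\log\frac at+\omega(s)\Big)+\Lambda_0(s-t)\le L.$$

*Proof.* Concavity of $e^{\omega(s)}=(1-s)^{1-1/s}$ is known from work on refinements of Carleman's inequality, and we verify it directly. With $y=-\log(1-s)$,

$$\omega'(s)=\frac1s-\frac y{s^2},\qquad\omega''(s)+\omega'(s)^2=\frac1{s^4}\Big(y^2-\frac{s^2}{1-s}\Big)\le0,$$

because $s/\sqrt{1-s}=2\sinh(y/2)\ge y$. Hence $(e^\omega)''\le0$ and $\omega''\le0$.

Next, $t\log(c/t)\le c/e$ for all $c,t>0$. Taking $c=ae^{\omega(s)-\Lambda_0}$ bounds the left side of the claim by the concave function

$$\Psi(s)=a\,e^{\omega(s)-\Lambda_0-1}+\Lambda_0s.$$

At $s_*=a/(1+a)$ we have $y=L$, $\omega(s_*)=L/a$ and $\Lambda_0+1=L/s_*$. Thus $ae^{\omega(s_*)-\Lambda_0-1}=ae^{-L}=s_*$, and

$$\Psi(s_*)=s_*(1+\Lambda_0)=L,\qquad\Psi'(s_*)=s_*\omega'(s_*)+\Lambda_0=1-\frac L{s_*}+\Lambda_0=0.$$

By concavity, $\Psi\le L$ on $(0,1)$. ∎

**Lemma 3.** *If $a\ge\frac12pe^b$, then $\Lambda<L/2\le\Lambda_0$.*

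*Proof.* Convexity of the exponential gives

$$a=\int_0^Le^r\,dr\le\frac L2(1+e^L).\tag{7}$$

Therefore $\Lambda_0=\frac L2+\frac{L(1+e^L)}{2a}-1\ge\frac L2$.

Let $x=b-2$. If $x\le0$, then $\Lambda=0<L/2$. If $0<x<2L$, then $\Lambda\le x/4<L/2$. If $x\ge2L$, the hypothesis and (7) give

$$p\le2ae^{-b}\le L\,e^{-2-x}(1+e^{x/2}).$$

Since $xe^{-x}\le1/e$ and $xe^{-x/2}\le2/e$, it follows that

$$\Lambda\le3xp\le3Le^{-2}\big(xe^{-x}+xe^{-x/2}\big)\le\frac{9L}{e^3}<\frac L2.$$

The last step uses $e^3>18$. ∎

### A.3 Completing the Proof

**Proposition 1.** *Let $\nu\ge p/2$ and $a=\nu e^b/(1-p)$. Then*

$$\mathbb E\log(1+\nu/Z)\le\log(1+a),$$

*with equality only if $Z_v=(1-p)e^{-b}$ for all $v$.*

*Proof.* Define

$$\theta_v=\frac\nu{\nu+Z_v}\in(0,1),\qquad t=\mathbb E\theta,\qquad X=\frac\theta t,\qquad s=\mathbb E[X\theta]\in(0,1).$$

With $H$ and $V$ as in Lemma 1, we have $s-t=tV$. Since $\nu/Z=\theta/(1-\theta)$,

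$$\log\Big(1+\frac\nu Z\Big)=-\log(1-\theta)=\theta\log\frac\nu Z-\theta\log\theta+\theta\,\omega(\theta).$$

We average the three terms separately. The first is bounded by Lemma 1, the second is computed exactly, and the third is bounded by concavity of $\omega$:

$$\begin{aligned}\mathbb E\Big[\theta\log\frac\nu Z\Big]&=t\log\frac{\nu}{1-p}+t\,\mathbb E\Big[X\log\frac{1-p}Z\Big]\le t(\log a+H+\Lambda V),\\-\mathbb E[\theta\log\theta]&=-t\log t-tH,\\\mathbb E[\theta\,\omega(\theta)]&=t\,\mathbb E[X\omega(\theta)]\le t\,\omega(s).\end{aligned}$$

The terms $tH$ cancel in the sum. By Lemma 2,

$$\mathbb E\log\Big(1+\frac\nu Z\Big)\le t\Big(\log\frac at+\omega(s)\Big)+\Lambda(s-t)\le L-(\Lambda_0-\Lambda)\,tV.$$

Since $a\ge\frac12pe^b$, Lemma 3 gives $\Lambda_0>\Lambda$, which proves the inequality. Equality forces $V=0$. In that case $Z$ is constant and $\nu/Z=a$. ∎

**The upper bound.** Take $\nu=(n-1)/N$, which is at least $p/2$ because $n\ge2$. Then $\nu e^b/(1-p)$ is the number $a$ in (2). By (3) and Prop. 1,

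$$\Delta(f)\le\mathbb E\log(1+\nu/Z)\le\log(1+a).$$

**Conditions 1–3 imply equality.** Under these conditions, $p=1/C$, $P_v=\nu$ and $Z_v=(1-p)e^{-\beta C/(C-1)}$ for every $v$. Hence $P_v/Z_v=a$. Such vectors $\mu_c$ exist whenever $d\ge C-1$.

**Equality implies conditions 1–3.** Equality forces $P_v=\nu$ for every $v$. Hence every class has $n$ samples, and any two views of distinct samples in one class have the same normalized embedding. Because $n\ge2$, all views in class $c$ then share one vector $\mu_c$.

By Prop. 1, we also have $Z_v=(1-p)e^{-b}$ for all $v$. Let $m=\frac1C\sum_c\mu_c$. For each class $c$, Jensen's inequality gives

$$\begin{aligned}b&=-\log\Big(\frac1{C-1}\sum_{c'\ne c}e^{-\beta(1-\langle\mu_c,\mu_{c'}\rangle)}\Big)\\&\le\frac\beta{C-1}\sum_{c'\ne c}\big(1-\langle\mu_c,\mu_{c'}\rangle\big)=b\big(1-\langle\mu_c,m\rangle\big).\end{aligned}$$

Averaging over $c$ gives $b\le b(1-\|m\|^2)$. So $m=0$, and each application of Jensen's inequality is tight. For each $c$, the inner products $\langle\mu_c,\mu_{c'}\rangle$ with $c'\ne c$ are therefore equal. They sum to $-1$, which gives condition 3. ∎

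### A.4 InfoNCE and Majority Classes

**InfoNCE.** If the denominator includes some or all views of the anchor's own sample, then (3) holds with $0\le P_v\le p$. Prop. 1 with $\nu=p$ gives (2) with $n$ in place of $n-1$.

**Majority classes.** Suppose $n>N/2$. An anchor in a class of size $k$ satisfies $P_v/Z_v\le\frac{k-1}{N-k}e^{2\beta}$, and this bound increases with $k$. Every class other than the largest has $k\le N-n$. Hence

$$\Delta(f)\le\frac nN\log\Big(1+\frac{n-1}{N-n}e^{2\beta}\Big)+\frac{N-n}N\log\Big(1+\frac{N-n-1}{n}e^{2\beta}\Big).$$

Two classes of sizes $n$ and $N-n$, collapsed to antipodal points, attain this bound.

## B Proofs of Cors. 1 and 2

*Proof of Cor. 1.* By Thm. 1, $\Gamma_d=\log(1+a)$, where

$$\frac{e^\beta}{2C}\le a\le\frac{e^\beta}{C-1}\,e^{\beta/(C-1)}.$$

If $\Gamma_d\to0$, the left inequality gives $e^\beta/C\to0$. Conversely, if $e^\beta/C\to0$, then eventually $\beta\le\log C$. So $e^{\beta/(C-1)}\to1$ and $a\to0$. ∎

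*Proof of Cor. 2.* Let $\pi_v$ be the softmax distribution on the views in the DCL denominator of $v$. The corresponding NSCL distribution $\pi'_v$ is $\pi_v$ conditioned on $w\notin A_v$, an event of probability $1-\phi_v$. Hence $\|\pi_v-\pi_v'\|_1=2\phi_v$. Differentiating gives

$$\frac{\partial\Delta}{\partial\Sigma_{vw}}=\frac\beta{NK}\big(\pi_v(w)-\pi'_v(w)\big),$$

which proves the identity.

By (3), $\Delta=-\mathbb E\log(1-\phi)$. Jensen's inequality and Thm. 1 then give

$$\mathbb E\phi\le1-e^{-\Delta}\le\frac a{1+a}.$$

Equality requires $\Delta=\log(1+a)$, and hence conditions 1–3. Under those conditions, every $\phi_v$ equals $a/(1+a)$. ∎

## C Proof of Thm. 2

We keep the notation of Appendix A, with $\nu=(n-1)/N$ and $R=R_d(\beta)$.

**A bound on reciprocal row sums.** Let $k(u,u')=e^{-\beta(1-\langle u,u'\rangle)}$ and $F_v=\mathbb E_wk(u_v,u_w)$. We claim that

$$\mathbb E[1/F]\le R.\tag{8}$$

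The kernel $k$ is positive semidefinite, since it is a power series in $\langle u,u'\rangle$ with nonnegative coefficients. Let $\sigma$ be the uniform probability measure on the sphere. By rotation invariance, $\int k(u,u')\,d\sigma(u')=1/R$ for every unit vector $u$.

Set $r_v=1/F_v$. Let $\eta$ be the signed measure obtained by placing mass $r_v/(NK)$ at each $u_v$ and subtracting $(\mathbb Er)\,\sigma$. Then

$$0\le\iint k\,d\eta\,d\eta=\mathbb E_{v,w}\big[r_vr_w\,k(u_v,u_w)\big]-\frac{(\mathbb Er)^2}R.$$

Since $k$ is symmetric and positive, and $r_vr_w\le(r_v^2+r_w^2)/2$, the first term on the right is at most $\mathbb E[r^2F]=\mathbb Er$. Thus $(\mathbb Er)^2\le R\,\mathbb Er$, which proves (8).

**The upper bound.** Let $g_v=\log(1+\nu/Z_v)$. Then $g_vZ_v\le\nu$. Also $g_v\le G$, because $Z_v\ge(1-p)e^{-2\beta}$. Since $F_v\le Z_v+p$, we obtain $g_vF_v\le\nu+pG$. By (3) and (8),

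$$\Delta(f)\le\mathbb Eg\le(\nu+pG)\,\mathbb E[1/F]\le R\,\frac{n-1+nG}N.$$

**The lower bound.** For balanced data, draw $\mu_1,\dots,\mu_C$ independently from $\sigma$ and set $u_i^l=\mu_{y_i}$. Then $P_v=\nu$, and $Z_v$ has expectation $(1-p)/R$. The function $z\mapsto\log(1+\nu/z)$ is convex, so the expected gap is at least

$$\log\Big(1+\frac{\nu R}{1-p}\Big)=\log\Big(1+\frac{n-1}{N-n}R\Big).$$

Some realization has a gap at least this large.

**The limit.** Put $\rho=(n-1)/n\in[\frac12,1)$. For balanced data, $G\le\rho e^{2\beta}/(C-1)$, so

$$\log\Big(1+\frac{\rho R}{C-1}\Big)\le\Gamma_d\le\frac{\rho R}C\Big(1+\frac{e^{2\beta}}{C-1}\Big).$$

Both sides are $(1+o(1))\,\rho R/C$, uniformly in $n$ and $K$.

**Estimates for $R$.** Let $T=\langle U,U'\rangle$, so that $R=e^\beta/\mathbb Ee^{\beta T}$, where the expectation is now over $U,U'$. The odd moments of $T$ vanish, and for $j\geq1$,

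$$\mathbb ET^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.$$

Summing the exponential series gives $1\le\mathbb Ee^{\beta T}\le e^{\beta^2/(2d)}$, and hence $e^{\beta-\beta^2/(2d)}\le R\le e^\beta$.

For $d=1$, we have $R=2/(1+e^{-2\beta})=\Theta(1)$. For $d\ge2$, the variable $1-T$ has density $c_d\,(s(2-s))^{(d-3)/2}$ on $(0,2)$, where $c_d$ is a normalizing constant. Therefore

$$\frac1R=c_d\int_0^2e^{-\beta s}\big(s(2-s)\big)^{(d-3)/2}\,ds.$$

The integral over $(1,2)$ is $O(e^{-\beta})$. The integral over $(0,1)$ is within constant factors of $\int_0^1e^{-\beta s}s^{(d-3)/2}\,ds=\Theta(\beta^{-(d-1)/2})$. Hence $R=\Theta(\beta^{(d-1)/2})$ as $\beta\to\infty$. ∎
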